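# Hierarchical parameter estimation for any consensus gain: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Méndez-Castillo et al. (2026) showed that dynamic average consensus followed by local gradient estimators identifies a constant parameter exponentially fast, provided that the consensus gain exceeds a threshold. This work gives a short, self-contained proof of a stronger statement. For a fixed connected undirected graph, zero initial consensus states, noise-free measurements, and bounded, cooperatively persistently exciting regressors, global uniform exponential stability holds for every positive gain. No bound on the derivative of the regressors is needed. The proof shows that the time integral of the consensus error is bounded and places this integral in a quadratic Lyapunov function.

## 1. Introduction

This work concerns a network of agents that must identify a constant vector from linear measurements, when no agent has enough data to do so alone.

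In the centralized case, the Gradient Estimator (GE) converges exponentially if its regressor is bounded and satisfies the persistence of excitation (PE) condition (Anderson, 1977; Ioannou and Sun, 1996). This fact can also be proved with strict Lyapunov functions. Mazenc (2003) constructs such functions by adding a double integral of the excitation to a weak Lyapunov function. Strict Lyapunov functions for adaptive systems are given by Loría et al. (2019), Rueda-Escobedo and Moreno (2021), and Verrelli and Tomei (2025).

In the distributed case, consensus+innovations methods exchange parameter estimates (Kar and Moura, 2013; Lorenz-Meyer et al., 2024). They require excitation only of the network as a whole, a condition called cooperative PE (Chen et al., 2014).

Recently, Méndez-Castillo et al. (2026) proposed a hierarchical alternative. Their agents pass the regression data through a Dynamic Average Consensus (DAC) filter (Kia et al., 2019), and each agent runs a GE on the output. Their main theorem gives exponential stability under cooperative PE for a sufficiently large consensus gain. The gain is used to make the consensus error small, so that each filtered regressor is PE and the centralized theorem applies. We know of no other proof of their result.

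The consensus error, however, need not be small. It is enough that its time integral is bounded, and this holds for every gain. The contributions are the following.

- We prove the main theorem of Méndez-Castillo et al. (2026) using one variation-of-constants formula and one Lyapunov function. No stability theorem for persistently excited systems is invoked.
- For a fixed connected undirected graph and bounded, cooperatively exciting regressors, we remove the gain threshold and the derivative bound from that theorem, and obtain an explicit decay rate.
- In the same setting, we extend exponential convergence from zero initial consensus states to initial states that sum to zero.

Both ingredients have precedents. The bound on the integrated error is a continuous-time form of the network error estimate for distributed dual averaging (Duchi et al., 2012). The Lyapunov function combines Mazenc's double integral with the device, standard in averaging theory, of absorbing a perturbation with bounded integral (Khalil, 2002, Chapter 10). Our contribution is to combine them for this estimator.

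**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\otimes$ for the Kronecker product, $\mathbf 1\in\mathbb R^N$ for the vector of ones, and $\operatorname{col}$ for vertical stacking. The symbols $\succ$ and $\succeq$ compare symmetric matrices in the definite and semidefinite order. Differential equations and inequalities hold almost everywhere, for locally absolutely continuous functions.

## 2. Problem statement and preliminaries

Each of $N\ge2$ agents knows a regressor $C_i(t)\in\mathbb R^{p_i\times n}$ and measures

$$y_i(t)=C_i(t)\theta,\qquad t\ge 0,$$

where $\theta\in\mathbb R^n$ is constant and unknown. Define

$$C_i'=C_i^\top C_i,\qquad y_i'=C_i^\top y_i=C_i'\theta,\qquad \overline C=\frac1N\sum_{i=1}^N C_i'.$$

Primes do not denote derivatives, and the $C_i'$ are assumed measurable. Dropping the agent index denotes stacking, as in $C=\operatorname{col}(C_i)$ and $C'=\operatorname{col}(C_i')$. In particular, $C^\top C=N\overline C$.

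The agents communicate over a fixed connected undirected graph $\mathcal G$ with neighbor sets $\mathcal N_i$ and Laplacian $L$. Let $\lambda_{\mathcal G}$ be the smallest positive eigenvalue of $L$, and let $H=I_N-\mathbf 1\mathbf 1^\top/N$. Since $L$ is symmetric and positive semidefinite, with kernel spanned by $\mathbf 1$,

$$\|e^{-Ls}H\|=e^{-\lambda_{\mathcal G}s},\qquad s\ge0. \tag{1}$$

**Definition 1.** For $\alpha,T>0$, we write $C\in\mathrm{PE}(\alpha,T)$ if $\int_t^{t+T}C(s)^\top C(s)\,ds\succeq\alpha I_n$ for all $t\ge0$. Equivalently,

$$\frac1T\int_t^{t+T}\overline C(s)\,ds\succeq\mu I_n\quad\text{for all }t\ge 0,\qquad \mu:=\frac{\alpha}{NT}. \tag{2}$$

This is the cooperative PE condition.

## 3. Hierarchical estimation with an arbitrary gain

The algorithm of Méndez-Castillo et al. (2026) has gains $k>0$ and $\Gamma_i\succ0$, and consists of three blocks.

**Dynamic Average Consensus:**

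$$\dot X_i=k\sum_{j\in\mathcal N_i}(\hat C_i-\hat C_j),\qquad \dot x_i=k\sum_{j\in\mathcal N_i}(\hat y_i-\hat y_j). \tag{3a}$$

**Consensus output:**

$$\hat C_i=C_i'-X_i,\qquad \hat y_i=y_i'-x_i. \tag{3b}$$

**Local parameter estimation:**

$$\dot{\hat\theta}_i=\Gamma_i\hat C_i^\top(\hat y_i-\hat C_i\hat\theta_i). \tag{3c}$$

We need one assumption besides excitation.

**Assumption 1.** There is $\beta>0$ such that $\|\overline C(t)\|\le\beta$ for all $t\ge0$.

Under this assumption, (3) is a cascade of linear equations with locally bounded coefficients. Its solutions are therefore unique and defined for all $t\geq 0$.

**Theorem 1.** *Let $\mathcal G$ be fixed, connected and undirected, let Assumption 1 hold, and let $C\in\mathrm{PE}(\alpha,T)$. Run (3) with any $k>0$ and $\Gamma_i\succ0$, from $X(0)=0$ and $x(0)=0$. Then, for each agent $i$, the origin of the error $\tilde\theta_i=\hat\theta_i-\theta$ is globally uniformly exponentially stable. More precisely,*

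$$\|\tilde\theta_i(t)\|\le\sqrt{\kappa_i}\,\exp\!\Big(-\frac{\mu\,(t-t_0)}{4\kappa_i}\Big)\,\|\tilde\theta_i(t_0)\|,\qquad t\ge t_0\ge0, \tag{4}$$

*where the constant $\kappa_i$, given in Appendix A.2, depends only on $N,\alpha,T,\beta,k,L$ and $\Gamma_i$.*

The proofs are in Appendix A.

**Remark 1.** The main theorem of Méndez-Castillo et al. (2026) asserts the same stability property under these hypotheses and two more:

$$\sup_{t\ge0}\|(H\otimes I_n)\dot C'(t)\|\le\gamma,\qquad k>\frac{2nN^2\beta\gamma T^2}{\lambda_{\mathcal G}\alpha^2}. \tag{5}$$

It is thus a special case of Theorem 1. Those authors list the need to know the threshold in (5) as a limitation. By Theorem 1, on a fixed graph the agents can choose $k$ without knowing $N,\lambda_{\mathcal G},\alpha,T,\beta$ or $\gamma$.

Méndez-Castillo et al. (2026) also mention initial consensus states that merely sum to zero, although their proof uses zero states. For such states the residual $r=\hat y-\hat C\theta$ may be nonzero, so $\tilde\theta_i=0$ need not be an equilibrium. Stability then holds for the pair $(\tilde\theta_i,r)$.

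**Corollary 1.** *In Theorem 1, replace the zero initial states by $\sum_jX_j(0)=0$ and $\sum_jx_j(0)=0$. Then there are $K,\rho>0$, depending only on the data listed in the theorem and on $\|X(0)\|$, such that*

$$\|\tilde\theta_i(t)\|+\|r(t)\|\le Ke^{-\rho(t-t_0)}\big(\|\tilde\theta_i(t_0)\|+\|r(t_0)\|\big),\qquad t\ge t_0\ge0.$$

## 4. Discussion

The original proof has five steps:

1. Two Cauchy–Schwarz inequalities transfer the excitation from $C$ to $\overline C$.
2. A Lyapunov argument, together with Frobenius norm estimates, gives an ultimate bound on $\hat C_i-\overline C$.
3. The filter is shown to preserve the regression equation.
4. The matrix $\hat C_i$ is shown to be symmetric, its square is expanded around $\overline C^{\,2}$, and the cross terms are controlled by (5).
5. The classical theorem that PE implies exponential stability is quoted.

The proof below keeps step 3 and replaces step 2 by an explicit formula for the integrated error. Steps 1, 4 and 5 are replaced by the differentiation of one quadratic form. This is possible because the form is built from the integral of $\hat C_i$ rather than of $\hat C_i^\top\hat C_i$. The filter is linear, so the former integral is easy to compute, and PE of $\hat C_i$ never has to be established. All bounds hold from time zero, so there is no transient to treat separately.

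The gain still affects speed: the rate certified by (4) is of order $k^2$ as $k\to0$, and we do not claim that it is optimal. The argument also uses that $L$ is constant. We make no claim about the extensions to switching graphs, quantization, or other local estimators considered by Méndez-Castillo et al. (2026).

## 5. Example

Take two agents joined by an edge, $n=2$, an integer $\omega\ge1$, and

$$C_1(t)=\sqrt2\cos(\omega t)\,[\,1\;\;0\,],\qquad C_2(t)=\sqrt2\cos(\omega t)\,[\,0\;\;1\,].$$

Each agent observes only one coordinate of $\theta$. With $f(t)=1+\cos 2\omega t$ we have $\overline C=fI_2/2$, so we may take $\beta=1$ and $\alpha=T=\pi$. Also $\lambda_{\mathcal G}=2$, and the least admissible $\gamma$ is $\sqrt2\,\omega$. Condition (5) therefore asks for $k>8\sqrt2\,\omega$. Theorem 1 allows any $k>0$, with constants independent of $\omega$.

The reason can be seen in closed form. Solving (3a)–(3b) from zero states gives

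$$\hat C_1-\overline C=\dot\delta\,\operatorname{diag}(1,-1),\qquad \dot\delta=-2k\delta+f/2,\qquad \delta(0)=0.$$

The steady-state amplitude of $\dot\delta$ is $\omega/(2\sqrt{\omega^2+k^2})$. For $\omega\gg k$, the consensus error is thus about as large as the mean of the signal being tracked. Its integral nevertheless satisfies $0\le\delta\le1/(2k)$ for every $\omega$.

## 6. Conclusion

On a fixed connected undirected graph, with bounded and cooperatively exciting regressors, the noise-free estimator (3) started from zero consensus states is globally uniformly exponentially stable for every positive gain. The proof needs only a bound on the integral of the consensus error. A natural next question is which switching topologies preserve such a bound.

## Appendix A. Proofs

### A.1 Auxiliary lemma for Theorem 1

**Lemma 1.** *Under Assumption 1, with $k>0$ and $X(0)=0$, let $D_i(t)=\int_0^t(\hat C_i-\overline C)\,ds$. Then, for all $i$ and all $t\ge0$,*

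$$\|D_i(t)\|\le d:=\frac{N\beta}{k\lambda_{\mathcal G}},\qquad \|\hat C_i(t)\|\le m:=N\beta\Big(1+\frac{\|L\|}{\lambda_{\mathcal G}}\Big).$$

*Proof.* Since $C'=\operatorname{diag}(C_j^\top)\,C$ and $\|C_j\|\le\|C\|$, we have $\|C'\|\le\|C\|^2=N\|\overline C\|\le N\beta$.

Integrating $\dot X=k(L\otimes I_n)\hat C$ and using $L\mathbf 1=0$ gives $X=k(L\otimes I_n)D$. Hence

$$\dot D=C'-X-\mathbf 1\otimes\overline C=-k(L\otimes I_n)D+(H\otimes I_n)C', \tag{6}$$

and therefore

$$D(t)=\int_0^t\big(e^{-kL(t-s)}H\otimes I_n\big)\,C'(s)\,ds.$$

By (1), $\|D\|\le d$. Then $\|\hat C\|=\|C'-X\|\le N\beta+k\|L\|d=m$. The same bounds hold for each block. ∎

### A.2 Proof of Theorem 1

Both $x$ and $X\theta$ solve $\dot\xi=k(L\otimes I_n)(y'-\xi)$ with $\xi(0)=0$. They therefore coincide, and $\hat y_i=\hat C_i\theta$. Fix $i$ and set $w=\hat C_i\tilde\theta_i$. Then (3c) reads

$$\dot{\tilde\theta}_i=-\Gamma_i\hat C_i^\top w. \tag{7}$$

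Define

$$P(t)=D_i(t)-\frac1T\int_t^{t+T}(t+T-s)\,\overline C(s)\,ds.$$

By Lemma 1, $\|P\|\le p:=d+\beta T/2$. On differentiating, the two terms $\overline C(t)$ cancel, leaving

$$\dot P(t)=\hat C_i(t)-\frac1T\int_t^{t+T}\overline C(s)\,ds. \tag{8}$$

Now let

$$V=\tilde\theta_i^\top\big(c\,\Gamma_i^{-1}+P\big)\tilde\theta_i,\qquad c=\frac{b^2}{4\mu}+(p+1)\|\Gamma_i\|,\qquad b=1+2pm\|\Gamma_i\|.$$

Since $c/\|\Gamma_i\|\ge p+1$,

$$\|\tilde\theta_i\|^2\le V\le\kappa_i\|\tilde\theta_i\|^2,\qquad \kappa_i:=c\|\Gamma_i^{-1}\|+p. \tag{9}$$

By (7), (8) and (2),

$$
\begin{aligned}
\dot V&\le-2c\|w\|^2+\tilde\theta_i^\top w-\mu\|\tilde\theta_i\|^2-\tilde\theta_i^\top(P+P^\top)\Gamma_i\hat C_i^\top w\\
&\le-2c\|w\|^2+b\|\tilde\theta_i\|\|w\|-\mu\|\tilde\theta_i\|^2\\
&\le-\frac\mu2\|\tilde\theta_i\|^2 .
\end{aligned} \tag{10}
$$

The last step uses $b\|\tilde\theta_i\|\|w\|\le\frac\mu2\|\tilde\theta_i\|^2+\frac{b^2}{2\mu}\|w\|^2$ and $2c\ge b^2/(2\mu)$. By (9), $\dot V\le-\mu V/(2\kappa_i)$. Integrating from $t_0$ to $t$ and applying (9) again gives (4). ∎

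### A.3 Proof of Corollary 1

The blocks of $X(0)$ sum to zero, so $X(0)=k(L\otimes I_n)D_0$ for some $D_0$ with $\|D_0\|\le\|X(0)\|/(k\lambda_{\mathcal G})$. Redefine

$$D(t)=D_0+\int_0^t(\hat C-\mathbf 1\otimes\overline C)\,ds.$$

Then $X=k(L\otimes I_n)D$ and (6) still hold. The formula for $D$ gains the term $(e^{-kLt}\otimes I_n)D_0$, whose norm is at most $\|D_0\|$. Thus the bounds of Lemma 1 hold with $N\beta+\|X(0)\|$ in place of $N\beta$. Define $P$, $V$ and $\kappa_i$ as before, using these new values of $d$ and $m$.

The residual $r=X\theta-x$ satisfies $\dot r=-k(L\otimes I_n)r$, and its blocks sum to zero at all times. Hence $\frac{d}{dt}\|r\|^2\le-2k\lambda_{\mathcal G}\|r\|^2$.

Equation (7) gains the term $\Gamma_i\hat C_i^\top r_i$. Since $\|c\Gamma_i^{-1}+P\|\le\kappa_i$, and since (10) did not use symmetry of $\hat C_i$ or $P$,

$$\dot V\le-\frac\mu2\|\tilde\theta_i\|^2+2\kappa_im\|\Gamma_i\|\,\|\tilde\theta_i\|\|r\|\le-\frac\mu4\|\tilde\theta_i\|^2+g\|r\|^2,\qquad g=\frac{4\kappa_i^2m^2\|\Gamma_i\|^2}{\mu}.$$

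Consequently, $W=V+\frac{g+1}{2k\lambda_{\mathcal G}}\|r\|^2$ satisfies $\dot W\le-\frac\mu4\|\tilde\theta_i\|^2-\|r\|^2$. By (9), $W$ lies between two positive constant multiples of $\|\tilde\theta_i\|^2+\|r\|^2$. It therefore decays at a uniform exponential rate, which proves the claim. ∎
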